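# On Norm Limits of Conditional Diffusion Transformers: Lower Bounds, Matching Constructions and Smoothness Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the weights of a one-attention-layer conditional diffusion transformer (DiT) must be to approximate the score of β-Hölder data. These norms drive the statistical rates of Hu et al. (2024). For data of dimension $d_x$ and attention output of rank $m$, the optimal product of norms at accuracy $\epsilon$ is

$$\epsilon^{-\kappa d_x+O(1)},\qquad \kappa=\max\Big\{\frac{m+3}{2m\beta},\ \frac2m\Big\},$$

where the $O(1)$ does not depend on the sequence length. Smoothness therefore helps up to $\beta=(m+3)/4$ and no further. The lower bound allows arbitrary query and key matrices and any feed-forward width. It shows that, for long sequences, no improvement of the norm bounds makes the risk bound of Hu et al. minimax optimal. We also show that a second attention layer removes the saturation.

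## 1 Introduction

We ask how far the norm-based theory of conditional DiTs can be improved. Hu et al. (2024) approximate the conditional score with one attention layer placed between two feed-forward layers. They bound the norm of every weight matrix and insert these bounds into a covering number. Their rates are therefore decided by the growth of the norms as the error tends to zero. They use Taylor expansions to exploit smoothness, and prove no lower bound on the norms.

We find the optimal growth. Two obstructions compete. First, the last feed-forward layer must store the target, which is easier for smoother data. Second, attention must deliver almost the whole input through $m$ numbers, and this does not get easier with smoothness. One construction meets both bounds.

**Table 1: Summary of results.** The input has $L$ patches of dimension $d$, and $d_x=dL$.

| Architecture | Smoothness | Exponent of $1/\epsilon$ in the norm product | Status |
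|---|---|---|---|
| One attention layer | $\beta\le\frac{m+3}4$ | $\frac{(m+3)d_x}{2m\beta}+O(1)$ | necessary and sufficient |
| One attention layer | $\beta\ge\frac{m+3}4$ | $\frac{2d_x}m+O(1)$ | necessary and sufficient |
| One attention layer, feed-forward parts of any depth | any | $\frac{d_x}m-O(1)$ | necessary |
| Two attention layers | $\beta>1$ | $\frac{(m+3)d_x}{2m\beta}+o(L)$ | sufficient |

**Contributions.**

- **Score Approximation.** We prove lower and upper bounds whose exponents differ by a constant independent of $L$ (Theorems 3.1 and 3.2).
- **Score Estimation.** We bound the best rate that the usual norm-based risk bound can give. We also give a sample complexity for the optimal construction (Corollary 3.3).
- **Depth Separation.** Two attention layers benefit from every order of smoothness (Theorem 4.1).

**Organization.** Section 2 fixes the setting. Sections 3 and 4 treat one and two attention layers. Appendix A discusses related work, and Appendices B–E contain the proofs.

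**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\mathbb B^m$ for the unit ball of $\mathbb R^m$. In an exponent, $O(\cdot)$ hides constants depending only on $d,d_y,m,\beta$. Elsewhere, constants and the phrase "small $\epsilon$" may depend on all fixed parameters, including $L$. The symbol $\tilde O$ also hides powers of $\log(1/\epsilon)$. We put

$$\beta_m=\min\{\beta,(m+3)/4\},\qquad \kappa=\frac{m+3}{2m\beta_m},\qquad r=\lceil\beta\rceil-1 .$$

In particular, $\beta_1=\min\{\beta,1\}$.

## 2 Background and Preliminaries

### 2.1 Conditional Diffusion Model

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{d_x}$. The β-Hölder norm of a function is the largest of the suprema of its derivatives of order at most $r$ and the $(\beta-r)$-Hölder constants of its derivatives of order $r$.

**Definition 2.1 (Stronger Hölder Class).** Fix $\beta>0$ and $B>1$. The class $\mathcal P_\beta$ consists of the conditional densities $p(x|y)=\varphi(x)f(x,y)$, $y\in[0,1]^{d_y}$, such that $f\ge1/B$ and $f$ has β-Hölder norm at most $B$.

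This is Assumption 3.2 of Hu et al. (2024), due to Fu et al. (2024), with $C_2=1$.

Let $p_t(\cdot|y)$ be the density of $\alpha_tx_0+\sigma_tZ$, where $x_0\sim p(\cdot|y)$, $Z\sim N(0,I)$, $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. By reversibility of the Ornstein–Uhlenbeck process,

$$p_t(x|y)=\varphi(x)f_t(x,y),\qquad f_t(x,y)=\mathbb E f(\alpha_tx+\sigma_tZ,y).\tag{2.1}$$

The error of a score network $s$ is

$$\mathrm{err}(s;y,t)=\int|s(x,y,t)-\nabla\log p_t(x|y)|^2\,p_t(x|y)\,dx .$$

We call $s$ **$\epsilon$-accurate** if $\mathrm{err}(s;y,t)\le\epsilon^2/\sigma_t^2$ for all $y$ and all $t>0$. This is the form of guarantee in Theorem 3.2 of Hu et al.

### 2.2 Conditional Diffusion Transformer Networks

We use in-context conditioning (Peebles and Xie, 2023). The input $x$ is cut into patches $x_1,\dots,x_L\in\mathbb R^d$, which are padded with zeros to a width $d_w\ge d$. Two further tokens $e_y(y)$ and $e_t(t)$ are given by arbitrary bounded measurable embeddings. The layers act on $Z\in\mathbb R^{d_w\times(L+2)}$ by

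$$\mathrm{FF}(Z)=Z+W_2(W_1Z+b_1)_++b_2,$$

$$\mathrm{SA}(Z)=Z+\sum_{k=1}^hW_O^kW_V^kZ\,\mathrm{Softmax}\big[(W_K^kZ)^\top W_Q^kZ\big].$$

The heads have size $d_h$. The **rank** of an attention layer is the dimension of the sum of the ranges of the matrices $W_O^kW_V^k$. It is at most $\min\{hd_h,d_w\}$.

**Definition 2.2 (Norm-Bounded DiT).** A one-attention-layer DiT computes

$$\mathrm{FF}_2\big(\mathrm{SA}(\mathrm{FF}_1(Z+E_1)+E_2)\big)$$

and returns the first $d$ rows of the $L$ patch columns. Its **norm product** is

$$\Lambda(s)=R\prod_{\mathrm{FF}\text{ layers}}\big(1+\|W_1\|\|W_2\|\big)\prod_{\mathrm{SA}\text{ layers}}\Big(1+\sum_k\|W_O^k\|\|W_V^k\|\Big),$$

where $R=1+\|E_1\|+\|E_2\|+\sup|e_y|+\sup|e_t|$. Fix $h,d_h,d_w$ and $1\le m\le\min\{hd_h,d_w\}$. We write $\mathcal T_m(\Lambda)$ for the networks of rank at most $m$ with $\Lambda(s)\le\Lambda$.

Biases, feed-forward widths, and query and key matrices are not charged. Hu et al. take $d_w=d$ and use $h=d_h=1$ by default, so that $m=1$.

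## 3 Norm Limits of Conditional DiTs

### 3.1 Score Approximation: Lower Bound

**Theorem 3.1 (Necessary Norms).** Let $L\ge3$ and

$$\kappa_-=\max\Big\{\frac{(m+3)d(L-1)}{2m\beta}-1,\ \ \frac{2d(L-2-\beta)}m-3\Big\}.$$

For every small $\epsilon$ there are $p\in\mathcal P_\beta$, independent of $y$, and $\tau\in[\epsilon^{3/\beta},1/2]$ such that

$$\int_\tau^{2\tau}\mathrm{err}(s;y,t)\,dt>2\epsilon^2\qquad\text{for all }s\in\mathcal T_m(\epsilon^{-\kappa_-})\text{ and all }y .$$

In particular, no such $s$ is $\epsilon$-accurate.

Suppose instead that $\mathrm{FF}_1$ and $\mathrm{FF}_2$ are arbitrary tokenwise maps, each charged one plus its Lipschitz constant. Then the same conclusion holds with $\kappa_-$ replaced by $d(L-2-\beta)/m-1$.

*Proof Sketch.* We fix one patch and vary the other $D=d(L-1)$ coordinates $v$.

**Step 1. Reduction.** The output at the fixed patch is $g(z(v))$, where $z(v)\in\mathbb B^m$ is the attention output and $g$ is a shallow ReLU network. On a product grid there are few essentially different maps $z$, whatever the softmax logits are. Counting the functions $g$ as well gives the first exponent.

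**Step 2. A Coordinate Is Lost.** A shallow network of norm $\Lambda$ is within $\gamma$ of a map with roughly $(\Lambda/\gamma)^{m/2}$ affine pieces. So few pieces cannot come close to most points of a $D$-dimensional grid. On each small cube, some coordinate of $v$ therefore cannot be decoded from $z$.

**Step 3. Asking for the Lost Coordinate.** The target requests a random coordinate on each cube. A union bound shows that it defeats all attention maps at once. The cubes have side about $\epsilon^{1/(L-2+\beta)}$, so making the target β-smooth costs only $O(1)$ in the exponent.

Appendix B gives the full proof. ∎

**Remark 3.1 (Comparing with Hu et al.).** In their Theorem H.1, put $\epsilon=N^{-\beta/(d_x+d_y)}$ and take the time interval $[\epsilon^a,a'\log(1/\epsilon)]$, with $a\ge3/\beta$ and $a'>0$ fixed. The stated matrix bounds give $\Lambda=\tilde O(\epsilon^{-16-36a-6a'})$ for the network of Definition 2.2. This exponent does not depend on $L$, so Theorem 3.1 excludes those bounds for this network when $L$ is large.

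A long stack of narrow feed-forward layers may keep each matrix small. By the last part of the theorem, the product over the stack still has exponent at least $d_x/m-O(1)$.

### 3.2 Score Approximation: Matching Construction

**Theorem 3.2 (Sufficient Norms).** Let $\kappa_+=\kappa d_x+(2d_y+10)/\beta_1$. For every small $\epsilon$ and every $p\in\mathcal P_\beta$, some $s\in\mathcal T_m(\epsilon^{-\kappa_+})$ is $\epsilon$-accurate. It has $W_Q=W_K=0$ and $\sup|s|\le\epsilon^{-2/\beta_1}$. Only its last layer $\mathrm{FF}_2$ depends on $p$.

*Proof Sketch.* Uniform attention packs the digits of all tokens into $m$ numbers, with coarse digits first. We expand the score in Taylor corrections over all scales. Each term is an arbitrary function of the leading digits times a product of at most $r$ later digits.

As a function of the packed vector, the first factor varies at some frequency $\Omega$. The second is a superposition of plane waves of frequency about $\Omega'\ge\Omega$. Their product costs only $\Omega^{(m-1)/2}\Omega'^2$, whereas the bound for a general function of frequency $\Omega'$ is $\Omega'^{(m+3)/2}$. The finest and coarsest scales produce the two terms of $\kappa$. Appendix C gives the full proof. ∎

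**Remark 3.2 (Saturation).** Both $\kappa_-$ and $\kappa_+$ equal $\kappa d_x+O(1)$. For $m=1$ the optimal exponent is $2d_x+O(1)$ for every $\beta\ge1$, so higher-order Taylor expansion cannot improve its leading term. With $d_w=d$, no number of heads moves the threshold past $(d+3)/4$.

### 3.3 Score Estimation

For a fixed law of $y$, the score risk is

$$\mathcal R(s)=\frac1{T-t_0}\int_{t_0}^T\mathbb E_y\,\mathrm{err}(s;y,t)\,dt .$$

Let $A(\Lambda)=\sup_{p\in\mathcal P_\beta}\inf_{s\in\mathcal T_m(\Lambda)}\mathcal R(s)$. With $n$ samples, a covering bound of order $\Lambda^2/\delta^2$ at scale $\delta\le1$ leads to a risk bound of order at least $A(\Lambda)+\Lambda^2/n$. The bound used by Hu et al. is at least this large once the residual connections, which their Lemma I.2 drops, are counted.

**Corollary 3.3 (Norm-Based Estimation).** Let $T\ge1$.

1. If $L\ge4$, $t_0\le1/n$ and $n$ is large, then
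$$\inf_\Lambda\big\{A(\Lambda)+\Lambda^2/n\big\}\ge T^{-1}n^{-1/(\kappa_-+1)} .$$
2. Let $t_0=\epsilon^a$ with $a>0$ and $\epsilon$ small. Freeze all layers of Theorem 3.2 except $\mathrm{FF}_2$. Let $\hat s$ minimize the empirical denoising loss, to within $\epsilon^2$, subject to $\Lambda(s)\le\epsilon^{-\kappa_+}$ and $\sup|s|\le\epsilon^{-2/\beta_1}$. There is $C=C(a,d_y,\beta)$ such that $n\ge\epsilon^{-d_x/\beta_m-C}$ implies $\mathcal R(\hat s)=\tilde O(\epsilon^2)$ with probability at least $1-\epsilon$.

The proof is in Appendix D.

**Remark 3.3 (Minimax Optimality).** For $T=O(\log n)$, part 1 caps the score-risk exponent obtainable in this way at

$$\frac m{m+3}\cdot\frac{2\beta_m}{d_x}\,\big(1+O(1/L)\big).$$

To reach the minimax total variation rate $n^{-\beta/(d_x+2\beta)}$ through Girsanov's theorem, one needs the exponent $2\beta/(d_x+2\beta)$. For $m=1$ and $\beta\ge1$, the cap is smaller by a factor tending to $4\beta$ as $L\to\infty$. Part 2 uses a sharper entropy bound. When $\beta\le(m+3)/4$, its exponent has the same leading term as that of the minimax sample size $\epsilon^{-d_x/\beta-2}$.

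## 4 Conditional DiTs with Two Attention Layers

We now append a second attention layer and a third feed-forward layer. The norm product runs over all five layers.

**Theorem 4.1 (No Saturation with Two Layers).** Let $\beta>1$. There are $h,d_h,d_w$ depending only on $d,m,\beta$ with the following property. For every $L$, every small $\epsilon$ and every $p\in\mathcal P_\beta$, some DiT with two attention layers of rank at most $m$ is $\epsilon$-accurate and satisfies

$$\Lambda(s)\le\epsilon^{-\frac{(m+3)d_x}{2m\beta}-O(L^{r/(r+1)})},\qquad \|W_Q^k\|,\|W_K^k\|=\tilde O(1).$$

*Proof Sketch.* A Taylor monomial involves at most $r$ patches. The first layer gives each token the coarse digits of the whole input and the fine digits of a small part of it. Each token evaluates the monomials supported on its part, and the second layer adds the results. Appendix E gives the full proof. ∎

Theorem 3.1 holds for these same $h,d_h,d_w$. For $\beta>(m+3)/4$, the second layer thus divides the leading exponent by at least $4\beta/(m+3)$.

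## 5 Discussion and Conclusion

The norm bounds for one-attention-layer DiTs can be brought to $\epsilon^{-\kappa d_x+O(1)}$ and no lower. Below smoothness $(m+3)/4$, the cost comes from storing the score. Above it, the cost comes from decoding the attention output. Larger query and key matrices do not reduce this cost, while a larger rank or a second attention layer does.

# Appendix

## A Related Works and Limitations

### A.1 Related Works

**Approximation by Transformers.** Yun et al. (2020) and Kajitsuka and Sato (2024) prove universality by encoding a quantized sequence in each token. Jiao et al. (2025), Lai and Sun (2026), He et al. (2026) and de Feo (2026) give rates in terms of network size. Li et al. (2026) study the trade-off between size and entrywise parameter magnitude. We instead measure the product of spectral norms, which enters width-free generalization bounds (Edelman et al., 2022).

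**Attention Bottlenecks.** Sanford et al. (2023) prove communication lower bounds for attention at finite precision. The closest result to Theorem 3.1 is Theorem 2 of Yu et al. (2025). They show that bounded-weight one-layer transformers with too few heads need $\epsilon^{-k}$ parameters to approximate retrieval functions uniformly, where $k\approx L/(4(m+h+1))$ in our notation. Their proof finds two inputs with nearly equal attention outputs and bounds a Lipschitz constant. Our bound holds in $L^2$ for smooth scores, has leading exponent at least $2dL/m$, and is attained.

**Shallow Networks and Borrowed Tools.** Without a bottleneck, Yang and Zhou (2023) obtain the optimal norm exponent $(d_x+3)/(2\beta)-1$ for shallow ReLU networks when $\beta<(d_x+3)/2$. Our proofs use the following known ideas.

- The entropy of shallow networks comes from Siegel (2023), and sign counting from Warren (1968).
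- Lemma B.4 uses the sampling argument of Haussler and Welzl (1987). Matoušek (1996) uses a similar partition.
- Digit packing with gaps follows Kolmogorov–Arnold constructions such as that of Schmidt-Hieber (2021).
- Lemma C.1 localizes in direction the Radon-transform argument of Ongie et al. (2020) and Mao et al. (2024).
- Assigning tuples of blocks to processors is standard for parallel joins (Afrati and Ullman, 2010).

### A.2 Limitations

The results concern $\epsilon\to0$ with $L$ fixed, and the hard density depends on $\epsilon$. We do not determine the additive $O(1)$, or the optimal exponent for deep feed-forward parts or for two attention layers. Corollary 3.3(1) limits a form of risk bound. It is not a lower bound on the risk of every trained DiT.

## B Proof of Theorem 3.1

Let $\mathcal G(\Lambda)$ be the set of finite sums

$$g(z)=c+\sum_ka_k(w_k\cdot z+b_k)_+,\qquad z\in\mathbb R^m,\qquad \sum_k|a_k||w_k|\le\Lambda .$$

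These functions are $\Lambda$-Lipschitz. Put $D=d(L-1)$ and $v=(x_2,\dots,x_L)\in\mathbb R^D$. An **attention map** on a product set $\mathcal V=\prod_{j=2}^L\mathcal V_j$ is a map $z:\mathcal V\to\mathbb B^m$ of the form

$$z(v)=\sum_{k=1}^h\frac{\sum_{j=2}^L\nu_{kj}(x_j)}{\sum_{j=2}^L\omega_{kj}(x_j)},$$

with arbitrary functions $\nu_{kj}:\mathcal V_j\to\mathbb R^m$ and $\omega_{kj}:\mathcal V_j\to(0,\infty)$.

### B.1 Auxiliary Lemmas

**Lemma B.1 (Fixing One Patch).** Let $s\in\mathcal T_m(\Lambda)$, and fix $x_1\in[-1,1]^d$, $y$ and $t$. For $v\in[0,2]^D$, the first output coordinate of patch 1 equals $g(z(v))$, where $z$ is an attention map and $g\in\mathcal G(C\Lambda)$. In the Lipschitz variant, $g$ is $C\Lambda$-Lipschitz.

*Proof.* Let $\Lambda_1,\Lambda_A,\Lambda_2$ be the factors of the three layers in $\Lambda(s)$. Each column $Z_j$ entering attention depends only on its own token. It lies within $CR\Lambda_1$ of $\mathrm{FF}_1(0)$.

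Each head takes a convex combination of the columns. So column 1 after attention is $z_0+\varrho Uz(v)$, where $z_0$ is constant, $\varrho=CR\Lambda_1\Lambda_A$, the matrix $U$ has $m$ orthonormal columns, and $|z(v)|\le1$. The map $z$ has the required form with $\omega_{kj}=\exp\langle W_K^kZ_j,W_Q^kZ_1\rangle$. The three fixed tokens are absorbed into the terms with $j=2$.

Write the residual term of $\mathrm{FF}_2$ as one neuron that is active on all of $\mathbb B^m$. By Cauchy–Schwarz, the output then has

$$\sum_k|a_k||w_k|\le\varrho\,(1+\|W_2\|\|W_1U\|_F)\le\sqrt m\,\varrho\Lambda_2 .$$

In the Lipschitz variant, the output is $\varrho\Lambda_2$-Lipschitz in $z$. ∎

**Lemma B.2 (Counting Attention Maps).** Let $|\mathcal V_j|=P$ for all $j$, and let $0<\delta\le1/2$. The attention maps on $\mathcal V$ contain a uniform $\delta$-net $\mathcal Z$ with $\log|\mathcal Z|\le CP\log(P/\delta)$.

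*Proof.* We use the following bound of Warren (1968) and Pollack and Roy (1993): $k$ real polynomials of degree at most $h$ in $n$ variables take at most $(22hk)^n$ sign patterns in $\{-,0,+\}^k$.

The values of all $\nu_{kj}$ and $\omega_{kj}$ form $n=h(m+1)(L-1)P$ variables. Compare each coordinate of $z(v)$, for each $v\in\mathcal V$, with each multiple of $\delta/\sqrt m$ in $[-2,2]$. After clearing the positive denominators, these comparisons are the signs of $k\le CP^{L-1}/\delta$ polynomials of degree at most $h$. Two maps with the same signs are within $\delta$ of each other. Keep one map for each pattern that occurs. ∎

**Lemma B.3 (Counting Read-Outs).** For $\Lambda\ge2\delta$, the set $\{g\in\mathcal G(\Lambda):g(0)=0\}$ has a uniform $\delta$-net on $\mathbb B^m$ of log-cardinality at most $C(\Lambda/\delta)^{2m/(m+3)}\log(\Lambda/\delta)$.

*Proof.* Scale so that $\Lambda=1$ and $|w_k|=1$. Up to an additive constant on $\mathbb B^m$, we may assume $|b_k|\le1$. By Theorem 3 of Siegel (2023), such a sum is within $Cn^{-(m+3)/(2m)}$, uniformly on $\mathbb B^m$, of an $n$-term sum satisfying the same constraints. Take $n\asymp\delta^{-2m/(m+3)}$, round the $n(m+2)$ parameters to precision $c\delta/n$, and subtract the value at $0$. ∎

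**Lemma B.4 (A Coordinate Is Lost).** Let $D>m$ and let $N$ be large. Let $\mathcal S=S_1\times\dots\times S_D$, where each $S_a\subset\mathbb R$ has $N$ points with gaps at least $\gamma$. Put $\gamma'=\gamma/(8m+8)$ and

$$\Lambda'=c\gamma N^{2D/m-2}/\log N,$$

with $c=c(D,m)$ small. For every map $z:\mathcal S\to\mathbb B^m$ there is an index $a$ such that every $g\in\mathcal G(\Lambda')$ has $|g(z(x))-x_a|>\gamma'$ for at least $N^D/(2D)$ points $x\in\mathcal S$.

The same holds with $\mathcal G(\Lambda')$ replaced by the $\Lambda'$-Lipschitz functions, if $\Lambda'=c\gamma N^{D/m}$.

*Proof.* Suppose not. Then there is $\mathbf g=(g_1,\dots,g_D)$, with each $g_a$ in the class, such that $\|\mathbf g(z(x))-x\|_\infty\le\gamma'$ for at least $N^D/2$ points. Call these points good.

**Step A: Partition the points.** Give each neuron of each $g_a$ the mass $|a_k||w_k|$. The total mass is at most $D\Lambda'$. Draw $n=\lfloor c'N^{D/m-1}\rfloor$ neurons independently, with probabilities proportional to mass. If the total mass is zero, draw none.

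A neuron separates two points if it is active at exactly one of them. Suppose the neurons separating $z(x)$ from $z(x')$ carry more than a fraction $3D\log N/n$ of the mass. The probability that none of them is drawn is at most $N^{-3D}$. There are at most $N^{2D}$ pairs, so some draw separates every such pair. Fix this draw.

Group the points $z(x)$ by their activation pattern on the drawn neurons and on $mn$ axis-parallel halfspaces with spacing $2/n$. An arrangement of $(m+1)n$ halfspaces in $\mathbb R^m$ has at most $Cn^m$ patterns. Each group has diameter at most $2\sqrt m/n$.

**Step B: Linearize.** Choose $z_0$ in a group and freeze all neurons in their state at $z_0$. This gives an affine map $\mathbf g_0$. At another point $z$ of the group, only neurons separating $z$ from $z_0$ contribute to $\mathbf g-\mathbf g_0$. Each contributes at most its mass times $|z-z_0|$. Hence

$$\|\mathbf g(z)-\mathbf g_0(z)\|_\infty\le D\Lambda'\cdot\frac{3D\log N}n\cdot\frac{2\sqrt m}n\le\gamma',$$

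provided $c$ is small in terms of $c'$. So every good point is within $2\gamma'$, in the maximum norm, of one of $Cn^m$ affine subspaces of dimension at most $m$.

**Step C: Count.** For one such subspace, take a basis matrix of its direction space and choose a square submatrix of full size with largest absolute determinant. Its rows select at most $m$ coordinates. By Cramer's rule, on the direction space every coordinate is a combination of the selected ones with coefficients in $[-1,1]$.

Two points of $\mathcal S$ that are within $2\gamma'$ of the subspace and agree on the selected coordinates therefore differ by at most $4(m+1)\gamma'<\gamma$ in every coordinate. They must be equal. Each subspace thus accounts for at most $N^m$ good points, and

$$N^D/2\le Cn^mN^m\le Cc'^mN^D .$$

This is false for small $c'$.

For the Lipschitz statement, cover $\mathbb B^m$ by at most $N^D/4$ sets of diameter $CN^{-D/m}$. Two good points whose images lie in one set differ by at most $2\gamma'+Cc\gamma<\gamma$ in every coordinate. So there are at most $N^D/4$ good points, a contradiction. ∎

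### B.2 Main Proof

**Step 1: Hard densities.** Let $K$ be a large integer. For $q\in\{0,\dots,K-1\}^D$, draw independent uniform labels $\xi_q$. Each label specifies an affine function $l_{\xi_q}$ on $\mathbb R^D$. We treat two cases, one for each term of $\kappa_-$.

- **Case I.** $\xi_q\in\{\pm1\}$, $l_{\pm1}\equiv\pm1$, and $N=1$.
- **Case II.** $\xi_q\in\{1,\dots,D\}$, $l_a(o)=o_a$, and $N=\lfloor K^{L-2}/\log^2K\rfloor$.

In Case II we may assume $D>m$. Otherwise the claimed exponent is negative and the network class is empty.

Fix $\psi\in C_c^\infty((-\frac12,\frac12)^D)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]^D$. Let $u$ be the first coordinate of $x_1$. Define

$$F_\xi(\bar v)=\sum_q(l_{\xi_q}\psi)(\bar v-q),\qquad f_\xi(x)=1+c_1K^{-\beta}\sin(Ku)F_\xi(Kv).$$

We have $|F_\xi|\le1$, and each derivative of $F_\xi$ is bounded uniformly in $K$ and $\xi$. The perturbation is odd in $u$, so $\varphi f_\xi$ integrates to one. Hence $\varphi f_\xi\in\mathcal P_\beta$ for a small constant $c_1\le1/2$.

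**Step 2: The score on a grid.** Let $\tau=(K\log K)^{-2}$. Fix

$$t\in[\tau,2\tau],\qquad x_1\in[-1,1]^d\text{ with }\cos(K\alpha_tu)\ge\tfrac12,\qquad \zeta\in[0,1)^D.\tag{B.1}$$

By (2.1), the first coordinate of the score is $-u+\Psi\big(\mathbb EF_\xi(K\alpha_tv+K\sigma_tZ)\big)$, where

$$\Psi(F)=\frac{K\alpha_t\,\mu\cos(K\alpha_tu)\,F}{1+\mu\sin(K\alpha_tu)\,F},\qquad \mu=c_1K^{-\beta}e^{-K^2\sigma_t^2/2}.$$

The function $\Psi$ does not depend on $\xi$. It satisfies $\Psi(0)=0$ and $c_2K^{1-\beta}\le\Psi'\le CK^{1-\beta}$ on $[-1,1]$. Put $\gamma=c_2K^{1-\beta}/(8N)$.

Let $\mathcal V\subset[0,2]^D$ be the grid of points

$$v=\frac{q+o}{K\alpha_t},\qquad q\in\{0,\dots,K-1\}^D,\qquad o\in\frac{\zeta+\{0,\dots,N-1\}^D}{8N}.$$

It is a product set with $P=(KN)^d$ values for each patch.

Within distance $1/8$ of $q+o$, the function $F_\xi$ is affine. Gaussian averaging preserves affine functions, and $K\sigma_t\le\sqrt2/\log K$. Therefore

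$$\mathbb EF_\xi(q+o+K\sigma_tZ)=l_{\xi_q}(o)+O\big(e^{-c\log^2K}\big).$$

On $\mathcal V$, the first score coordinate is thus $-u+Y_\xi(v)$, where $Y_\xi(v)=\Psi(l_{\xi_q}(o))$, up to a uniform error smaller than every power of $1/K$.

**Step 3: No read-out fits the target.** We claim that the following holds with probability at least $1/2$ over $\xi$, for the value of $\Lambda'$ given below in each case:

$$\frac1{|\mathcal V|}\sum_{v\in\mathcal V}|g(z(v))-Y_\xi(v)|^2\ge c\gamma^2\quad\text{for all attention maps }z\text{ and all }g\in\mathcal G(\Lambda').\tag{B.2}$$

*Case I.* Put $M=K^D=|\mathcal V|$ and $\Lambda'=\gamma(M/\log^2M)^{(m+3)/(2m)}$. Apply Lemma B.2 with $\delta=\gamma/(8\Lambda')$ and Lemma B.3 with $\delta=\gamma/8$. Every $g\circ z$ is within $\gamma/4$ of a function $\bar g\circ\bar z+\text{const}$ with $\bar g$ and $\bar z$ in the nets. The number of pairs $(\bar g,\bar z)$ has logarithm at most

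$$C\big(K^d\log K+M/\log M\big)=o(M),$$

since $L\ge3$. As the constant varies, each pair gives at most $M+1$ sign vectors, where zero counts as positive.

By Hoeffding's inequality, $\xi$ differs from a given sign vector in fewer than $M/4$ places with probability at most $e^{-M/8}$. So with probability tending to one it differs from every one of these vectors in at least $M/4$ places. Since $\xi_qY_\xi(v)\ge\gamma$, the error of $g\circ z$ at each such place is at least $3\gamma/4$. This proves (B.2).

*Case II.* Take $\Lambda'$ and $\gamma'$ from Lemma B.4, and $\mathcal Z$ from Lemma B.2 with $\delta=\gamma'/(2\Lambda')$. Then

$$\log|\mathcal Z|\le C(KN)^d\log K\le CK^D/\log K .$$

Fix $\bar z\in\mathcal Z$ and $q$. Identify the grid points of cube $q$ with the vectors $(\Psi(o_1),\dots,\Psi(o_D))$. These form a product set with gaps at least $\gamma$. Lemma B.4 gives a lost coordinate $a(\bar z,q)$, which does not depend on $\xi$.

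The events $\xi_q=a(\bar z,q)$ are independent and have probability $1/D$. By Chernoff's bound, at least $K^D/(2D)$ of them occur, except with probability $e^{-K^D/(8D)}$. With probability tending to one, this holds for all $\bar z\in\mathcal Z$.

Now take any $z$ and $g$, and choose $\bar z$ within $\delta$ of $z$. The function $g\circ\bar z$ misses $Y_\xi$ by more than $\gamma'$ on at least a fraction $1/(4D^2)$ of $\mathcal V$. Also $|g\circ z-g\circ\bar z|\le\gamma'/2$. This proves (B.2). The argument applies unchanged to Lipschitz read-outs, with the second value of $\Lambda'$ in Lemma B.4.

**Step 4: Integration.** For each $\xi$, choose any label $y_\xi$ and any $s_\xi\in\mathcal T_m(\Lambda'/C)$. Fix the variables (B.1). By Lemma B.1, the first coordinate of $s_\xi$, plus the constant $u$, has the form $g\circ z$ in (B.2). So its squared score error, averaged over $\mathcal V$ and $\xi$, is at least $c\gamma^2$.

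As $\zeta$ ranges over $[0,1)^D$, the grids $\mathcal V$ tile a set of volume $(8\alpha_t)^{-D}$. The admissible $x_1$ in (B.1) have volume bounded below, and $p_t\ge c$ on $[-2,2]^{d_x}$. Integrating over $\zeta$, $x_1$ and $t$ gives

$$\mathbb E_\xi\int_\tau^{2\tau}\mathrm{err}(s_\xi;y_\xi,t)\,dt\ge c_3\tau\gamma^2\asymp\frac{K^{-2\beta}}{N^2\log^2K}.$$

Let $K$ be the largest integer with $c_3\tau\gamma^2>2\epsilon^2$. Since $s_\xi$ and $y_\xi$ were arbitrary, some $\xi$ has integrated error above $2\epsilon^2$ for every label and every network in $\mathcal T_m(\Lambda'/C)$.

**Step 5: Exponents.** In Case I, $K=\epsilon^{-1/\beta+o(1)}$. In Case II, $K=\epsilon^{-1/(L-2+\beta)+o(1)}$. In both, $\tau\ge\epsilon^{3/\beta}$. The ratio $\log\Lambda'/\log(1/\epsilon)$ tends to

$$\frac{(m+3)D}{2m\beta}+\frac1\beta-1,\qquad \frac{1+(L-2)(2D/m-2)}{L-2+\beta}-1,\qquad \frac{1+(L-2)D/m}{L-2+\beta}-1$$

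in Case I, Case II and the Lipschitz variant, respectively. Since $D(L-2)/(L-2+\beta)\ge d(L-2-\beta)$, each limit strictly exceeds the corresponding exponent in the theorem.

Finally, $\sigma_t^2\ge t/2$ for $t\le1$. So an $\epsilon$-accurate network has integrated error at most $2\epsilon^2\log2<2\epsilon^2$ on $[\tau,2\tau]$. ∎

## C Proof of Theorem 3.2

### C.1 Auxiliary Lemmas

Fix a centered ball in $\mathbb R^m$ whose radius $R_0$ is independent of $\epsilon$. Let $V(g)$ be the infimum of those $\Lambda$ for which $g$ is a uniform limit, on this ball, of functions in $\mathcal G(\Lambda)$. For complex- or vector-valued functions, add the values for the real components. The functional $V$ is subadditive under sums, uniformly convergent series and integrals of continuous families.

Given a sum of neurons $\sum_ka_k(w_k\cdot z+b_k)_+$ with vector coefficients $a_k$, rescale each neuron so that $|a_k|=|w_k|$. Then

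$$\|W_1\|\|W_2\|\le\|W_1\|_F\|W_2\|_F=\sum_k|a_k||w_k| .$$

A further $2d_w$ neurons cancel the residual connection. So a feed-forward layer approximates $g$ on the ball to any precision, with a factor at most $C(1+V(g))$ in the norm product.

**Lemma C.1 (Modulated Functions).** Let $\Omega\ge1$. Let $A\in C_c^\infty((-1,2)^m)$ have derivatives of each order $j\le m+2$ bounded by $C\Omega^j$. Then for every $\omega\in\mathbb R^m$,

$$V\big(A(z)e^{i\omega\cdot z}\big)\le C\,\Omega^{(m-1)/2}(\Omega+|\omega|)^2 .$$

*Proof.* First let $F$ have a smooth Fourier transform supported in the ball of radius $\Omega$ around $\omega$. Put $W=\Omega+|\omega|$. Fourier inversion in polar coordinates gives

$$F(z)=c\int_{\mathbb S^{m-1}}F_e(e\cdot z)\,de,\qquad F_e(a)=\int_0^\infty\hat F(\varrho e)\varrho^{m-1}\exp(i\varrho a)\,d\varrho .$$

For $m=1$, the sphere carries counting measure. On $[-R_0,R_0]$,

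$$F_e(a)=F_e(-R_0)+F_e'(-R_0)(a+R_0)_++\int_{-R_0}^{R_0}F_e''(a')(a-a')_+\,da' .$$

So the ridge function $F_e(e\cdot z)$ has $V$ at most $C(\|F_e'\|_{L^2}+\|F_e''\|_{L^2})$. By Plancherel's theorem, this is at most

$$CW^{(m+3)/2}\Big(\int_0^\infty|\hat F(\varrho e)|^2\varrho^{m-1}d\varrho\Big)^{1/2}.$$

The directions with $F_e\ne0$ have measure at most $C(\Omega/W)^{m-1}$. Cauchy–Schwarz over these directions yields

$$V(F)\le C\,\Omega^{(m-1)/2}W^2\|F\|_{L^2}.$$

Now take a smooth dyadic decomposition $A=\sum_{j\ge0}A_j$, where $A_j$ has frequencies of size at most $2^j\Omega$, and at least $2^{j-2}\Omega$ when $j\ge1$. The derivative bounds give $\|A_j\|_{L^2}\le C2^{-j(m+2)}$. Apply the last display to $A_je^{i\omega\cdot z}$, with $2^j\Omega$ in place of $\Omega$. The series $\sum_j2^{j(m+3)/2-j(m+2)}$ converges, which gives the claim. ∎

Fix an integer $b\ge2$ and put $Q=4b$. For a finite string $\mathbf a=(a_1,a_2,\dots)$ with entries in $\{0,\dots,2b-2\}$, define its **code** $\Phi(\mathbf a)\in[0,\frac12]^m$ by

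$$\Phi_k(\mathbf a)=\sum_{i\ge1}a_{(i-1)m+k}\,Q^{-i}.$$

The code is linear in the digits.

**Lemma C.2 (Reading Digits).** Let $n\le n'$, $\Omega=Q^{\lceil n/m\rceil}$ and $\Omega'=Q^{\lceil n'/m\rceil}$. Let $H$ be any function of $(a_1,\dots,a_n)$ with $|H|\le1$. Let $0\le q\le r$ and $i_1,\dots,i_q\le n'$. There is $g\in C_c^\infty((-1,2)^m)$ with

$$g(\Phi(\mathbf a))=H(a_1,\dots,a_n)\,a_{i_1}\cdots a_{i_q},\qquad \sup|g|\le C,\qquad V(g)\le C\,\Omega^{(m-1)/2}\Omega'^2 .$$

The constant does not depend on $H$, $n$ or $n'$. When $q=0$, it does not depend on $b$ either.

*Proof.* We have $\Phi(\mathbf a)\in P+\Omega^{-1}[0,\frac12]^m$, where the truncation $P\in\Omega^{-1}\mathbb Z^m$ determines $a_1,\dots,a_n$. Take a smooth $\psi$ that equals one on $[0,\frac12]^m$ and is supported in $(-\frac14,\frac34)^m$. Sum over the possible truncations to define

$$A(z)=\sum_PH(P)\,\psi(\Omega(z-P)).$$

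The terms have disjoint supports. So $A(\Phi(\mathbf a))=H$, and $A$ satisfies the hypothesis of Lemma C.1.

Let $\chi$ be smooth and 1-periodic, with $\chi=j$ on $[j/Q,(j+\frac12)/Q]$ for $0\le j\le2b-2$. Then $a_{(i-1)m+k}=\chi(Q^{i-1}\Phi_k(\mathbf a))$. Let $g$ be $A$ times the $q$ corresponding factors $\chi(Q^{i-1}z_k)$.

The Fourier coefficients of $\chi$ decay faster than any power. So the product of these factors is a series $\sum_\omega c_\omega e^{i\omega\cdot z}$ with $\sum_\omega|c_\omega|(\Omega+|\omega|)^2\le C\Omega'^2$. Apply Lemma C.1 to each term. ∎

### C.2 Main Proof

We construct a network that is $\tilde O(\epsilon)$-accurate. The base $b$ is a large constant, chosen at the end. Put

$$J_0=\Big\lceil\frac{\log_b(1/\epsilon)}\beta\Big\rceil,\qquad J=\lceil\max\{1,\beta\}J_0\rceil,\qquad \eta=b^{-J}\asymp\epsilon^{1/\beta_1},\qquad \rho=\log\frac1\epsilon .$$

Until Step 5, assume $x\in[-\rho,\rho)^{d_x}$, and write $\bar x=(x+\rho\mathbf 1)/(2\rho)\in[0,1)^{d_x}$.

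**Step 1: Discretize the label and the time.** Write $\alpha_t=\cos\theta$ and $\sigma_t=\sin\theta$. By (2.1) and Gaussian integration by parts,

$$G(x,y,\theta):=\sigma_t\nabla\log p_t(x|y)=-\sigma_tx+\alpha_t\frac{\mathbb E[Zf(\alpha_tx+\sigma_tZ,y)]}{\mathbb Ef(\alpha_tx+\sigma_tZ,y)} .$$

This formula extends to $\theta\in[0,\pi/2]$ and vanishes at $\theta=0$. The denominator is at least $1/B$. Hence $G$ is β-Hölder in $\bar x$ and $\beta_1$-Hölder in $(y,\theta)$, both with norm $\tilde O(1)$.

Round $y$ down to $\hat y\in\eta\{0,\dots,b^J-1\}^{d_y}$. Round $\theta$ up to $\hat\theta\in\frac\pi2\eta\{1,\dots,b^J\}$. The pair $(\hat y,\hat\theta)$ is described by $n_0=(d_y+1)J$ digits in base $b$.

Put $\hat\sigma=\sin\hat\theta\ge\eta$ and $\hat G=G(x,\hat y,\hat\theta)$. We have $|\hat G|=\tilde O(\hat\sigma^{\beta_1})$ and $|1-\sigma_t/\hat\sigma|\le2\eta/\hat\sigma$. Therefore

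$$\sigma_t\big|\hat G/\hat\sigma-\nabla\log p_t\big|=\tilde O\big(\eta\hat\sigma^{\beta_1-1}+\eta^{\beta_1}\big)=\tilde O(\epsilon).\tag{C.1}$$

**Step 2: Expand over scales.** Form a string $\mathbf a$ from the $n_0$ digits of $(\hat y,\hat\theta)$, then the first base-$b$ digits of all coordinates of $\bar x$, then their second digits, and so on up to the $J$-th.

For $0\le\ell\le J_0$, let $\bar x^{(\ell)}$ be $\bar x$ truncated to $\ell$ digits, and let $u_\ell=b^\ell(\bar x-\bar x^{(\ell)})$. Let $P_\ell$ be the Taylor polynomial of $\hat G$ of degree $r$ at $\bar x^{(\ell)}$, and put $P_{-1}=0$.

On each cell of side $b^{-\ell}$, we have $|\hat G-P_\ell|=\tilde O(b^{-\beta\ell})$. So $P_\ell-P_{\ell-1}$ is a polynomial in $u_\ell\in[0,1)^{d_x}$ of size $\tilde O(b^{-\beta\ell})$. By equivalence of norms, its coefficients obey the same bound.

Let $\hat u_\ell$ be $u_\ell$ truncated to $j_\ell=\lceil\beta(J_0-\ell)\rceil$ digits, and note that $\ell+j_\ell\le J$. This truncation changes the polynomial by $\tilde O(b^{-\beta\ell-j_\ell})=\tilde O(\epsilon)$. Summing over $\ell$ gives

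$$\frac{\hat G}{\hat\sigma}=\sum_{\ell=0}^{J_0}\sum_{|\mu|\le r}H_{\ell,\mu}\,\hat u_\ell^{\,\mu}+\tilde O(\epsilon/\hat\sigma).\tag{C.2}$$

Here $\mu$ is a multi-index, and $H_{\ell,\mu}=\tilde O(1/\eta)$ depends only on the first $n=n_0+\ell d_x$ digits of $\mathbf a$. Each monomial $\hat u_\ell^{\,\mu}$ is a combination, with total weight at most one, of products of at most $r$ digits among the first $n'=n+j_\ell d_x$. Since $\sigma_t\le\hat\sigma$, the remainder in (C.2) is $\tilde O(\epsilon/\sigma_t)$.

**Step 3: Encode and attend.** Let $\mathbf a^{(j)}$ be $\mathbf a$ with all digits not belonging to token $j$ set to zero. We make $\mathrm{FF}_1$ output $\Phi(\mathbf a^{(j)})$ at token $j$, in the first $m$ coordinates, with zeros elsewhere.

For the label and time tokens, use these vectors as the embeddings and let their columns of $E_1$ be zero. For patch $j$, let the column of $E_1$ be $4\rho j\mathbf 1$. All coordinates of patch $j$ then lie in the window $[4\rho j-\rho,4\rho j+\rho)$.

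For $a\le d$, define a step function $\phi_a:\mathbb R\to\mathbb R^m$. On window $j$ it equals the contribution of coordinate $a$ of patch $j$ to the code, and outside the windows it is zero. Let $\chi_0(u)=\max\{0,1-|u-1|\}$, which is the identity on $[0,1]$ and vanishes on the windows. The required tokenwise map is

$$z\mapsto\sum_{a\le d}\phi_a(z_a)+\sum_{k\le m}\chi_0(z_k)e_k,$$

where $e_k$ is the $k$-th standard basis vector.

Each $\phi_a$ has $O(1/\eta)$ bounded jumps. Replace them by linear ramps of length $\eta^5$. This gives a feed-forward layer with factor $O(\eta^{-6})$. It is exact off the ramps, and its output is $O(1)$ on all inputs.

Let column $j$ of $E_2$ be $4je_1$. Set $W_Q=W_K=0$, and let $\sum_kW_O^kW_V^k$ be $L+2$ times the projection onto the first $m$ coordinates. This is possible with rank $m$ because $m\le hd_h$. After attention, token $i$ holds

$$\Phi(\mathbf a+\mathbf a^{(i)})+\pi_i,\qquad \pi_i=4\Big(i+\sum_{j=1}^{L+2}j\Big)e_1 .$$

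For every $x\in\mathbb R^{d_x}$, the state lies in a ball of constant radius $R_0$ in the first $m$ coordinates.

**Step 4: Read out.** The string $\mathbf a+\mathbf a^{(i)}$ is $\mathbf a$ with the digits of patch $i$ doubled. So Lemma C.2 applies to each term of (C.2), for each output coordinate of patch $i$. Add the resulting functions to get $g_i$. The translates $g_i(\cdot-\pi_i)$ have disjoint supports, so their sum $g$ serves all patches. Also $\sup|g|=\tilde O(1/\eta)$.

We have $\frac{m+3}{2m}\le\min\{2,\kappa\beta\}$ and $\frac2m\le\kappa$. At every scale $\ell$, therefore,

$$\frac1m\Big(\frac{m-1}2n+2n'\Big)=\frac{m+3}{2m}(n_0+\ell d_x)+\frac2mj_\ell d_x\le2n_0+\kappa\beta J_0d_x+2d_x .$$

With $\lambda=\log Q/\log b$, this gives

$$V(g)=\tilde O\big(\eta^{-1-2\lambda(d_y+1)}\epsilon^{-\lambda\kappa d_x}\big).$$

Let $\mathrm{FF}_2$ approximate $g$ within $\epsilon$ on the ball.

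**Step 5: Error and norms.** By (C.1) and (C.2), $\sigma_t|s-\nabla\log p_t|=\tilde O(\epsilon)$ inside the box and off the ramps. Everywhere, this quantity is at most $\tilde O(1/\eta)+C(1+|x|)$.

Since $p_t\le B\varphi$, the ramps have probability $O(\eta^4)$. They contribute $\tilde O(\eta^2)=\tilde O(\epsilon^2)$ to $\sigma_t^2\,\mathrm{err}$. The complement of the box contributes less than any power of $\epsilon$. So the network is $\tilde O(\epsilon)$-accurate, and

$$\Lambda(s)=\tilde O\big(\epsilon^{-\lambda\kappa d_x-(7+2\lambda(d_y+1))/\beta_1}\big).$$

As $b\to\infty$, $\lambda\to1$ and the exponent tends to $\kappa_+-1/\beta_1$. Fix $b$ so that the exponent is below $\kappa_+$. Then run the construction with $\epsilon$ divided by a large power of $\log(1/\epsilon)$. ∎

## D Proof of Corollary 3.3

**Part 1.** Put $\epsilon=n^{-1/(2\kappa_-+2)}$. For $L\ge4$ we have $2\kappa_-+2\ge3/\beta$, so $t_0\le\epsilon^{3/\beta}$. If $\Lambda\le\epsilon^{-\kappa_-}$, Theorem 3.1 gives $A(\Lambda)\ge\epsilon^2/T$. Otherwise $\Lambda^2/n\ge\epsilon^2$.

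**Part 2.** The denoising loss of a sample $(x_0,y)$ is

$$\frac1{T-t_0}\int_{t_0}^T\mathbb E\big|s(\alpha_tx_0+\sigma_tZ,y,t)+Z/\sigma_t\big|^2dt .$$

Its expectation is $\mathcal R(s)$ plus a constant independent of $s$ (Vincent, 2011). On the constrained class, the loss is bounded by $U=C(\epsilon^{-4/\beta_1}+\epsilon^{-a})$. It is also $U$-Lipschitz in $s$ for the uniform norm.

The frozen layers map every input into a fixed ball of $\mathbb R^m$. After rescaling this ball, each output coordinate of $\mathrm{FF}_2$ belongs to $\mathcal G(C\epsilon^{-\kappa_+})$, and its value at zero is at most polynomial in $1/\epsilon$. By Lemma B.3, the class has a uniform $(\epsilon^2/U)$-net of log-cardinality

$$\mathcal H=\tilde O\big((U\epsilon^{-\kappa_+-2})^{2m/(m+3)}\big).$$

Suppose $n\ge CU^2\epsilon^{-4}(\mathcal H+\log(1/\epsilon))$. By Hoeffding's inequality and a union bound, all empirical losses are within $3\epsilon^2$ of their expectations with probability at least $1-\epsilon$. Comparison with the network of Theorem 3.2 then gives

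$$\mathcal R(\hat s)\le7\epsilon^2+\frac{\epsilon^2}{T-t_0}\int_{t_0}^T\frac{dt}{\sigma_t^2}=\tilde O(\epsilon^2).$$

Finally, $\frac{2m}{m+3}\kappa d_x=d_x/\beta_m$. The other exponents in the sample size are bounded in terms of $a,d_y,\beta$. ∎

## E Proof of Theorem 4.1

We keep the notation of Appendix C. Call the first $n_0+J_0d_x$ digits of $\mathbf a$ the **coarse string**.

**Step 1: Divide the work.** Let $M=\lfloor L^{1/(r+1)}\rfloor$. Partition the patches into $M$ nonempty **blocks** of size at most $\lceil L/M\rceil$. Separately, partition them into **teams** of size between $M^r$ and $2M^r$. Give each patch an $r$-tuple of blocks, in such a way that every tuple occurs in every team.

Each term of (C.2) depends on the coarse string and on at most $r$ coordinates. Let $o$ be an output coordinate of a patch in a given team. Assign each term of output $o$ to one team member whose blocks contain the coordinates of that term.

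The sum in (C.2) becomes $\sum_iY_{o,i}$, where $i$ runs over the team. Each $Y_{o,i}$ is $\tilde O(1/\eta)$ and depends only on the coarse string and the digits of the blocks given to $i$. Put

$$I_{o,i}=\lfloor Y_{o,i}/\eta\rfloor+\eta^{-3}.$$

For small $\epsilon$, these are nonnegative integers whose team sums are below $\eta^{-4}$. The sum $\sum_iI_{o,i}$ determines $\sum_iY_{o,i}$ to within $O(\eta)$.

**Step 2: First attention layer.** As in Step 3 of Appendix C.2, $\mathrm{FF}_1$ writes two vectors in separate groups of $m$ coordinates:

- the token's contribution to the code of the coarse string;
- for a patch, its contribution to the code of all digits of its block, multiplied by the block size.

It sets all other coordinates to zero. Its factor is $O(\eta^{-6})$.

Label the blocks by distinct unit vectors in $\mathbb R^2$, and do the same for the teams. In further coordinates, $E_2$ stores each patch's block label, its team label and the $r$ labels of its tuple. These coordinates are zero for the label and time tokens. The matrix $E_2$ also places offsets $4ie_1$ in an $m$-dimensional message register and $4i$ in a one-dimensional message register. The width needed depends only on $d,m,r$.

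One uniform head sums the coarse contributions. For $k=1,\dots,r$, head $k$ uses the $k$-th tuple label as its query and the block label as its key, with logits multiplied by $\log^2(1/\epsilon)$. It returns the code of the requested block, up to an error $O(e^{-c\log^2(1/\epsilon)})$.

Pad the coarse string to a length divisible by $m$, and pad all block strings to a common length divisible by $m$. Shifting a string by $jm$ places multiplies its code by $Q^{-j}$. So a fixed weighted sum of the $r+1$ head outputs is the code of the concatenated string. We add this sum to the first message register, so the layer has rank $m$. The concatenated string has length $n\le J_0d_x+C'JL/M$, with $C'=C'(d,d_y,m,\beta)$.

**Step 3: Evaluate and add.** Let $\Phi'$ be the code with one coordinate and with $b$ replaced by $\eta^{-4}$. At patch $i$, $\mathrm{FF}_2$ writes $\Phi'((I_{o,i})_o)$, multiplied by the team size, into an unused coordinate. It leaves all other coordinates unchanged.

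This is a bounded function of the received string. Apply Lemma C.2 with $q=0$ and $n'=n$, translating by the offsets as before. The factor of $\mathrm{FF}_2$ is at most

$$CQ^{(m+3)n/(2m)}\le\epsilon^{-\lambda\frac{(m+3)d_x}{2m\beta}-O(L/M)} .$$

The second attention layer uses the team label as both query and key, with the same logit scale. It has rank one and adds the team average to the second message register. By linearity, that register then holds its offset plus the code $\Phi'$ of the string $(\sum_iI_{o,i})_o$. This string has length at most $2dM^r$.

The layer $\mathrm{FF}_3$ reads the outputs of the patch from this string, clipped at a level $\tilde O(1/\eta)$ that exceeds all the correct values. Lemma C.2, with one coordinate and $q=0$, bounds its factor by

$$\tilde O(1/\eta)\,(4\eta^{-4})^{4dM^r}=\epsilon^{-O(M^r)} .$$

**Step 4: Error and norms.** All attention weights depend only on positions, and all layers have Lipschitz constants polynomial in $1/\epsilon$ in the remaining coordinates. The softmax errors are therefore negligible. The feed-forward approximations can be made arbitrarily precise at no extra cost in norm.

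On every input, the states entering $\mathrm{FF}_2$ and $\mathrm{FF}_3$ are bounded and the output is $\tilde O(1/\eta)$. So the error estimate in Step 5 of Appendix C.2 applies.

Both $L/M$ and $M^r$ are $O(L^{r/(r+1)})$. Choose $b$ so that $(\lambda-1)d_x\le1$, and rescale $\epsilon$ by a logarithmic factor. This gives the stated bound on $\Lambda(s)$. ∎
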